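# When Is a Reference Signal the Best Way to Fix the Global Phase in Phase Retrieval?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Without an oracle, the global phase in phase retrieval is fixed by a convention, usually positive correlation with a reference signal. We ask whether this convention is the best one, for a uniformly distributed unit-norm signal and additive white Gaussian noise. For projective 2-designs it is, in two senses. Among smooth conventions with nondegenerate singularities, it exactly minimizes the average Cramér-Rao risk for every nondecreasing convex loss of polynomial growth. Among all measurable conventions and all estimators, it attains the least mean squared error, $\frac B2\log\frac1B$, up to $O(B)$ uniformly in the dimension, where $B\le1$ is the pseudoinverse Cramér-Rao bound. For almost every phase retrievable frame, however, an explicit nonlinear convention beats every reference signal as the noise tends to zero. The gain is unbounded over frames.**

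## I. Introduction

In phase retrieval a vector is to be recovered from the magnitudes of its frame coefficients. These magnitudes say nothing about the global phase, so an estimation error is defined only after that phase has been chosen. Balan and Bekkerman [1] considered two choices: a reference signal fixes the phase in advance, or an oracle aligns the estimate with the true signal. They found different Cramér-Rao lower bounds (CRLB) for the two. The reference signal is only one of many rules that fix the phase in advance. We ask whether another rule would do better.

Let $n\ge2$, let $S$ be the unit sphere of $\mathbb C^n$, and let $\mu$ be its uniform probability measure. Given a frame $\mathcal F=\{f_1,\dots,f_m\}$, we observe

$$y=\beta(x)+\sigma\nu,\qquad \beta(x)=(|\langle x,f_k\rangle|^2)_{k\le m},\qquad x\in S, \tag{1.1}$$

where $\nu$ is standard Gaussian in $\mathbb R^m$. The scalar product is linear in its first argument. We assume throughout that $\mathcal F$ is *phase retrievable*: $\beta$ determines every vector of $\mathbb C^n$ up to a global phase.

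### A. Setup: Phase Conventions

A *section* is a function $\psi:S\to\mathbb C$ with $\psi(e^{it}x)=e^{it}\psi(x)$. A *phase convention* is a Borel section $u$ with $|u|=1$ almost everywhere. It selects the representative

$$s_u(x)=\overline{u(x)}\,x$$

of the class of $x$. A convention may depend on $\mathcal F$ and $\sigma$, but not on the data. The first setup of [1], with unit reference signal $z$, is the convention

$$u_z(x)=\langle x,z\rangle/|\langle x,z\rangle| .$$

We call $u$ *regular* if $u=\psi/|\psi|$ for a smooth section $\psi$ that has $0$ as a regular value. Every $u_z$ is regular.

### B. Setup: Comparing Conventions

We use two criteria. One is the average risk predicted by the CRLB, defined in (2.2) below. The other is the least mean squared error over all estimators $o:\mathbb R^m\to\mathbb C^n$, biased or not:

$$R_\sigma(u)=\inf_o\int_S\mathbb E_x\|o(y)-s_u(x)\|^2\,d\mu(x). \tag{1.2}$$

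A reference signal $z$ is *asymptotically optimal* if $R_\sigma(u_z)/\inf_uR_\sigma(u)\to1$ as $\sigma\to0$.

Theorems 3.2 and 3.3 give the optimality of reference signals for 2-designs. Theorems 3.4 and 3.5 show that it fails for almost every frame.

## II. Existing Results

### A. Notations

Let $M=\mathbb{CP}^{n-1}$ be the set of classes of unit vectors. We identify its tangent space at $x$ with $T_x=\{v:\langle v,x\rangle=0\}$, and write $g_0$ for the Euclidean metric on $T_x$. The Fisher information of (1.1) on $T_x$ is $\sigma^{-2}g_x$, where

$$g_x(v,v)=\|d\beta_x(v)\|^2=\sum_k\big(2\operatorname{Re}\langle v,f_k\rangle\langle f_k,x\rangle\big)^2 .$$

Let $G_x$ be a standard Gaussian vector of the real Euclidean space $(T_x,g_x)$. For a real-linear map $X$ on $T_x$, put $|X|_g^2=\mathbb E\|XG_x\|^2$. We drop the subscript when the metric is $g_0$. The norm $\|\cdot\|_2$ is that of $L^2(\mu)$.

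For a section $\psi$, let $D\psi$ be the restriction of $d\psi$ to $T_x$. Where $\psi\ne0$, the real 1-form $A=\operatorname{Im}(D\psi/\psi)$ depends only on $u=\psi/|\psi|$, and

$$|D\psi|_g^2=\big|d|\psi|\big|_g^2+|\psi|^2|A|_g^2 . \tag{2.1}$$

Since $ds_u(v)=\bar u\,(v-iA(v)x)$, the CRLB for $s_u(x)$ is the covariance of $\sigma\bar u\,(G_x-iA(G_x)x)$. For a regular convention and a loss $\ell$, we define the *Cramér-Rao risk*

$$C_\ell(u)=\int_S\mathbb E\,\ell\Big(\sigma\sqrt{\|G_x\|^2+A(G_x)^2}\Big)\,d\mu(x). \tag{2.2}$$

This is the average loss of a Gaussian error whose covariance is the CRLB.

The frame is a (weighted projective) *2-design* if $\sum_k|\langle x,f_k\rangle|^4=c\|x\|^4$ for all $x$, with $c>0$. It is *normalized* if $c=1$. Such frames exist in every dimension, and complete sets of mutually unbiased bases are examples [5]. For a normalized design, $\sum_k(f_kf_k^*)^{\otimes2}$ is the projection onto the symmetric tensors. Hence, for Hermitian $H$,

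$$\sum_k\langle Hf_k,f_k\rangle^2=\tfrac12\big(\operatorname{tr}H^2+(\operatorname{tr}H)^2\big). \tag{2.3}$$

Taking $H=vx^*+xv^*$ gives $g=g_0$.

### B. Existing CRLB and Related Results

A frame is phase retrievable exactly when every $g_x$ is positive definite [1]–[3]. In particular, the phase retrievable frames form an open set. The CRLB for a reference signal was found in [2] and factored as $L^T\mathbb I^\dagger L$ in [1]. There $L^T$ is the map $v\mapsto v-iA(v)x$ for $u_z$. The dependence of a covariance on the gauge through such an oblique projection is classical [6]. The pseudoinverse $\mathbb I^\dagger$ was proposed as a bound in [4]. Recent Fisher information bounds for designs [7] measure distance modulo the phase. I know of no earlier work that optimizes the phase convention in this model.

No convention is continuous [8]. The analogous obstruction to square-integrable derivatives is known for Bloch bundles [9]. The leading asymptotics of Ginzburg-Landau energies on a fixed line bundle are determined in [10]. We need an exact inequality and constants independent of the dimension, so we argue directly.

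The proofs borrow several ideas. Integrating the biased CRLB against a prior is the optimal-bias method [11]. The growing discs and the level set argument come from Jerrard [12] and Sandier [13]. Averaging a low-dimensional inequality is in the spirit of Coron and Gulliver's work on $x/|x|$ [14]. The whitening of a noncircular complex variable is standard [15].

## III. Main Results

We begin by turning the biased CRLB into an energy of Ginzburg-Landau type. Projecting an estimator onto the unit ball does not increase its error, so in (1.2) we may assume $\|o\|\le1$.

**Proposition 3.1:** Suppose $g\ge g_0/\gamma$ with $\gamma>0$, and let $\|o\|\le1$. Then $\phi(x)=\langle x,\mathbb E_xo\rangle$ is a smooth section with $|\phi|\le1$. For every convention $u$,

$$\mathbb E_x\|o-s_u(x)\|^2\ \ge\ |\phi-u|^2+\frac{\sigma^2}{1+2\gamma\sigma^2}\,|D\phi|_g^2 . \tag{3.1}$$

The first theorem is an exact extremal property of reference signals.

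**Theorem 3.2:** Let $\mathcal F$ be a 2-design. Let $\ell:[0,\infty)\to[0,\infty)$ be convex, nondecreasing and of polynomial growth. Then

$$C_\ell(u)\ge C_\ell(u_z)$$

for every regular convention $u$ and every unit vector $z$. If $\ell$ is nonconstant and $C_\ell(u_z)<\infty$, equality holds only when $u$ is itself a reference signal convention.

For $\ell(t)=t^p$, the minimum is finite when $1\le p<2$ and infinite when $p=2$. So the average trace of the CRLB cannot rank conventions, and for squared error we turn to (1.2). For a normalized design, the trace of the pseudoinverse of the Fisher information on $T_x$ is

$$B=2(n-1)\sigma^2 .$$

**Theorem 3.3:** There is an absolute constant $C$ with the following property. For every $n\ge2$, every normalized 2-design, every $\sigma$ with $0<B\le1$ and every unit $z$,

$$\frac B2\log\frac1B-CB\ \le\ \inf_uR_\sigma(u)\ \le\ R_\sigma(u_z)\ \le\ \frac B2\log\frac1B+CB. \tag{3.2}$$

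The lower bound requires only $g=g_0$. With the phase oracle of [1], a mean squared error of at most $B+CB^{3/2}$ is achievable.

Thus, for designs, no convention avoids the logarithmic loss relative to the oracle.

For a general frame, put

$$p_z(x)=\mathbb E|\langle G_x,z\rangle|^2,\qquad q_z(x)=\mathbb E\big[\langle G_x,z\rangle^2\big].$$

We have $q_z(e^{it}x)=e^{2it}q_z(x)$, and $|q_z|<p_z$ for $x\notin\mathbb Cz$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ near $0$ and $0$ near $1$. The *whitened reference convention* is $\tilde u_z=\psi_z/|\psi_z|$, where

$$\psi_z(x)=\langle x,z\rangle+b(x)\overline{\langle x,z\rangle},\qquad b=-\frac{\chi(|\langle x,z\rangle|)\,q_z}{p_z+\sqrt{p_z^2-|q_z|^2}} . \tag{3.3}$$

Since $|b|<1$, this convention is regular and has the same singular set $z^\perp$ as $u_z$. Let $\mu_z$ be the uniform probability measure on $S\cap z^\perp$, and set

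$$\kappa(z)=(n-1)\int p_z\,d\mu_z,\qquad \tilde\kappa(z)=(n-1)\int\sqrt{p_z^2-|q_z|^2}\,d\mu_z .$$

Both functions are positive and continuous.

**Theorem 3.4:** Fix a phase retrievable frame. As $\sigma\to0$, uniformly in $z$,

$$R_\sigma(u_z)\sim\kappa(z)\,\sigma^2\log\frac1\sigma,\qquad R_\sigma(\tilde u_z)\sim\tilde\kappa(z)\,\sigma^2\log\frac1\sigma .$$

The last result shows that the optimality of reference signals is exceptional.

**Theorem 3.5:** Let $n\ge2$.

1) All reference signals are asymptotically optimal if and only if $g$ is a constant multiple of $g_0$. For $n\ge3$, this happens if and only if $\mathcal F$ is a 2-design.

2) For each $m$ and Lebesgue-almost every phase retrievable frame of $m$ vectors, $\min\tilde\kappa<\min\kappa$. For these frames no reference signal is asymptotically optimal.

3) The ratio $\min\kappa/\min\tilde\kappa$ is unbounded over the phase retrievable frames of $\mathbb C^n$.

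## IV. Proofs of the Main Results

### A. Proof of Proposition 3.1

The mean $h(x)=\mathbb E_xo$ is smooth and phase invariant, so $\phi$ is a smooth section. Differentiating the Gaussian density gives

$$dh(v)=\sigma^{-1}\mathbb E\big[(o-h)\langle\nu,d\beta(v)\rangle\big].$$

Bessel's inequality then yields the biased CRLB, $\mathbb E\|o-h\|^2\ge\sigma^2|dh|_g^2$.

Write $h=\bar\phi x+h'$ with $h'\in T_x$. Then

$$\|h-s_u\|^2=|\phi-u|^2+\|h'\|^2,\qquad D\phi(v)=\langle x,dh(v)\rangle+\langle v,h'\rangle .$$

Hence $|D\phi|_g\le|dh|_g+\sqrt{2\gamma}\,\|h'\|$. By Cauchy-Schwarz,

$$\sigma^2|D\phi|_g^2\le(1+2\gamma\sigma^2)\big(\sigma^2|dh|_g^2+\|h'\|^2\big).$$

Adding the squared bias and the variance gives (3.1). ∎

### B. Proof of Theorem 3.2

*Step 1: one projective line.* A projective line $\Lambda\subset M$, with the metric $g_0$, is a round sphere of area $\pi$ and diameter $\pi/2$. Polar coordinates about any of its points $a$ are given by $x=a\cos r+a'e^{i\theta}\sin r$, with $a,a'$ orthonormal. The disc of radius $r$ has area $\pi\sin^2r$ and perimeter $\pi\sin2r$.

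For a smooth section $\psi$ on $\Lambda$, away from its zeros,

$$A=d\arg\psi(x)-\sin^2r\,d\theta .$$

So $dA$ is $-2$ times the area form. On a circle of radius $r$ that avoids the zeros,

$$\oint A=2\pi k-2\pi\sin^2r \tag{4.1}$$

for an integer $k$, which we call the degree. If disjoint closed discs contain all the zeros, we compute their degrees on slightly larger circles. By Stokes' theorem on the complement, these degrees sum to $1$. In particular, $\psi$ has a zero.

The reference convention $u_{a'}$ has $A=\cos^2r\,d\theta$ and $|A|=\cot r$.

**Lemma 4.1:** Let $\Phi:[0,\infty)\to[0,\infty)$ be convex with $\Phi(0)=0$. Suppose the zeros of $\psi$ lie in a finite union $K$ of disjoint closed discs, possibly of radius zero, whose radii sum to $\rho_0<\pi/2$. Then

$$\int_{\Lambda\setminus K}\Phi(|A|)\ \ge\ \int_{\rho_0}^{\pi/2}\lambda(r)\,dr,\qquad \lambda(r)=\pi\sin2r\;\Phi(\cot r). \tag{4.2}$$

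Suppose also that the zeros are nondegenerate, that $K$ is the zero set, and that $\Phi$ is strictly convex. If the two sides are finite and equal, then $\psi/|\psi|$ is a reference convention on $\Lambda$.

*Proof.* The function $\lambda(r)=2\pi\cos^2r\cdot\Phi(\cot r)/\cot r$ is nonincreasing. Any two intersecting discs of radii $r_1,r_2$ lie in a disc of radius $r_1+r_2$. Repeating this merger makes a finite family disjoint without changing the sum $\rho$ of its radii.

Choose a disc of degree at least $1$ and increase its radius, keeping the other discs fixed. When it touches another disc, merge until the family is disjoint, and again choose a disc of degree at least $1$. Stop when $\rho=\pi/2$. Each merger lowers the number of discs, so there are finitely many stages. The open annuli swept out are disjoint and avoid $K$.

A circle swept out at total radius $\rho$ has radius $r\le\rho$. On it, (4.1) gives $\oint|A|\ge2\pi\cos^2r$. By Jensen's inequality,

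$$\oint\Phi(|A|)\ge\lambda(r)\ge\lambda(\rho).$$

Integrating in $\rho$ proves (4.2).

In the equality case, these inequalities are equalities on almost every circle of the first stage. On such a circle, $A$ is tangential, positively oriented, and of constant length $\cot r$. By continuity, $A=\cos^2r\,d\theta$ on the whole first punctured disc. But $|A|\to\infty$ at a nondegenerate zero, so this disc cannot reach another zero at a radius below $\pi/2$. The first stage therefore covers $\Lambda$ except for two points. It follows that $\psi/|\psi|$ is a constant multiple of $u_{a'}$, and the constant can be absorbed into $a'$. ∎

*Step 2: averaging over lines.* After rescaling the frame and $\sigma$, we may assume $g=g_0$. Draw $x$ from $\mu$, and let $\Lambda$ be the line spanned by $x$ and $G_x$. By unitary invariance, $\Lambda$ is uniformly distributed and $x$ is uniform on $\Lambda$. Given both, the direction of $G_x$ is uniform in the tangent plane of $\Lambda$, and $\|G_x\|$ is independent of all of these. Hence

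$$C_\ell(u)=\mathbb E_\Lambda\frac1\pi\int_\Lambda\Phi(|A_\Lambda|),\qquad \Phi(t)=\mathbb E\,\ell\big(\sigma\|G_x\|\sqrt{1+t^2\cos^2\theta}\big),$$

where $\theta$ is a uniform angle and $A_\Lambda$ is the restriction of $A$ to $\Lambda$. The function $\Phi$ is finite, convex and nondecreasing. It is strictly convex when $\ell$ is nonconstant, because $\ell$ is then strictly increasing on a half-line.

By parametric transversality, $\psi$ has only nondegenerate zeros on almost every $\Lambda$. Lemma 4.1, applied to $\Phi-\Phi(0)$, gives

$$C_\ell(u)\ge\int_0^{\pi/2}\Phi(\cot r)\sin2r\,dr .$$

On each line not contained in $z^\perp$, the convention $u_z$ restricts to a reference convention. So the right side equals $C_\ell(u_z)$. For $\ell(t)=t^p$ it is finite exactly when $p<2$.

*Step 3: equality.* In the equality case, $u$ is a reference convention on almost every line. Taking limits of the reference vectors, the same holds, off the zeros of $\psi$, on every line where $\psi\not\equiv0$.

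Choose $x_0$ with $\psi(x_0)>0$, extend $u$ to be constant along rays, and write $\operatorname{sgn}\omega=\omega/|\omega|$. For each $v\in T_{x_0}$ there is then a number $c(v)$ with

$$u(x_0+\tau v)=\operatorname{sgn}(1+\tau c(v)),\qquad\tau\in\mathbb C .$$

Differentiating at $\tau=0$ gives $c(v)=A_{x_0}(iv)+iA_{x_0}(v)$, which is complex-linear in $v$. So $u$ is the phase of a linear form. ∎

### C. Proof of Theorem 3.3

Here $C$ denotes absolute constants. By enlarging $C$, we may assume that $B$ is smaller than any fixed absolute constant.

*Step 1: lower bound.* Put $\varepsilon^2=B/2$. The mean of $|D(\phi|_\Lambda)|^2$ over the lines through $x$ is $|D\phi|^2/(n-1)$. Also $|\phi-u|\ge1-|\phi|$. By Proposition 3.1, the average error of any estimator, under any convention, is at least

$$\frac{\varepsilon^2}{\pi(1+2\sigma^2)}\,\mathbb E_\Lambda\mathcal E_\Lambda,\qquad \mathcal E_\Lambda=\int_\Lambda\Big(|D(\phi|_\Lambda)|^2+\frac{(1-|\phi|)^2}{\varepsilon^2}\Big).$$

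Since $\sigma\le\varepsilon$, it suffices to show on every line that

$$\mathcal E_\Lambda\ge2\pi\log(1/\varepsilon)-C. \tag{4.3}$$

We may assume $\mathcal E_\Lambda\le2\pi\log(1/\varepsilon)$. Work on $\Lambda$, with $f=|\phi|$, $A=\operatorname{Im}(D\phi/\phi)$ and $t_0=1-\sqrt\varepsilon$. The set $\{f\le t_0\}$ has area at most $\varepsilon\mathcal E_\Lambda<\pi/2$. For a regular value $t\in(0,t_0)$, let $l(t)$ be the length of $\{f=t\}$. It is positive because $f$ has a zero. We claim that

$$\int_{\{f>t\}}|A|^2\ge2\pi\Big(\log\frac1{l(t)}-1\Big). \tag{4.4}$$

This is trivial if $l(t)>1/2$. Otherwise, cover each closed curve of the level set by a disc whose radius is the length of that curve, and merge the discs. Their complement is connected, misses the level set, and has area at least $\pi-\pi l(t)^2>\pi/2$. So $f>t$ on it. Lemma 4.1 with $\Phi(s)=s^2$ bounds the left side of (4.4) below by

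$$2\pi\int_{l(t)}^{\pi/2}\frac{\cos^3r}{\sin r}\,dr\ge2\pi\Big(\log\frac1{l(t)}-\frac12\Big),$$

which proves the claim.

Now use (2.1), the inequality $|df|^2+(1-f)^2/\varepsilon^2\ge2(1-f)|df|/\varepsilon$, and the coarea and layer-cake formulas:

$$\mathcal E_\Lambda\ge\int_0^{t_0}\Big[4\pi t\Big(\log\frac1{l(t)}-1\Big)+\frac{2(1-t)l(t)}{\varepsilon}\Big]dt\ \ge\ \int_0^{t_0}4\pi t\log\frac{1-t}{2\pi t\varepsilon}\,dt .$$

The second step minimizes the bracket over $l(t)>0$. The last integral is at least $2\pi t_0^2\log(1/\varepsilon)-C$, and (4.3) follows.

*Step 2: an estimator.* By (2.3), the least squares estimate of $xx^*$ among Hermitian matrices is $xx^*+\sigma W$, where $W$ has density proportional to

$$\exp\big(-\tfrac14(\operatorname{tr}W^2+(\operatorname{tr}W)^2)\big).$$

This law is unitarily invariant. The entries above the diagonal are independent with $\mathbb E|W_{jk}|^2=2$, and the diagonal entries have variance at most $2$. Let $P$ be the projection onto $T_x$ and put $\delta=\sigma\|W\|$. Then $\sigma^2\mathbb E\|PWx\|^2=B$. The standard Gaussian matrix bound $\mathbb E\|W\|^4\le Cn^2$ [16, Sec. 4.4] gives $\mathbb E\delta^4\le CB^2$.

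Let $\hat x$ be a top unit eigenvector of the estimate, and take $o=s_{u_z}(\hat x)$. This does not depend on the phase of $\hat x$, so we may write $\hat x=x\cos t+w\sin t$, with $0\le t\le\pi/2$ and a unit $w\in T_x$.

The top eigenvalue is at least $1-\delta$. Applying $P$ to the eigenvalue equation gives

$$\sin t\le\sigma\|PWx\|+2\delta\sin t .$$

Hence $\sin t\le3\delta$, and then $\sin t\le\sigma\|PWx\|+6\delta^2$. For $X=\sin^2t$ we obtain

$$\mathbb EX\le B+CB^{3/2},\qquad\mathbb EX^2\le CB^2. \tag{4.5}$$

The squared error of $\hat x$ after oracle alignment is $2-2\cos t\le X+X^2$. This proves the last claim of the theorem.

*Step 3: upper bound.* By invariance, $(x,w)$ is a uniform orthonormal pair, independent of $t$. So $\zeta=\langle w,z\rangle/\langle x,z\rangle$ has the law of a ratio of two independent standard complex Gaussians. In every dimension it is rotation invariant, with $\mathbb P(|\zeta|^2>s)=1/(1+s)$. With $\tau=\tan t$,

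$$\|o-s_{u_z}(x)\|^2=2(1-\cos t)+\cos t\,|\operatorname{sgn}(1+\tau\zeta)-1|^2 .$$

For $|\omega|\le1/2$ we have $|\operatorname{sgn}(1+\omega)-1|^2\le(\operatorname{Im}\omega)^2+C|\omega|^3$. Splitting at $|\zeta|=1/(2\tau)$ gives, for $\tau\le1$,

$$\mathbb E_\zeta|\operatorname{sgn}(1+\tau\zeta)-1|^2\le\tfrac12\tau^2\log\tau^{-2}+C\tau^2 .$$

So the mean squared error given $t$ is at most $\frac X2\log\frac1X+CX$. For $\tau>1$ this bound is trivial. For $C\ge1$ the bound is concave and increasing in $X\in[0,1]$. Jensen's inequality and (4.5) complete the proof of (3.2). ∎

### D. Proof of Theorem 3.4

Here constants may depend on $\mathcal F$. By compactness, all estimates are uniform in $z$. Let $\psi$ be either $\langle x,z\rangle$ or $\psi_z$, and put

$$u=\frac{\psi}{|\psi|},\qquad u^\sigma=\frac{\psi}{\sqrt{|\psi|^2+\sigma^2}},\qquad I_\sigma=\int|Du^\sigma|_g^2\,d\mu .$$

We compute $I_\sigma$ and then show that $R_\sigma(u)\sim\sigma^2I_\sigma$.

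*Step 1: the energy.* Write $x=\sqrt{1-|\zeta|^2}\,x'+\zeta z$. Under $\mu$, the vector $x'$ has law $\mu_z$. The number $\zeta$ is independent of it, with density $\frac{n-1}\pi(1-|\zeta|^2)^{n-2}$ on the unit disc. Note that $|\psi|\asymp|\zeta|$.

Let $N\zeta=\zeta+b(x')\bar\zeta$, with $b=0$ in the case of $u_z$. Let $\eta=\langle G_{x'},z\rangle$, and let $\Sigma$ be its real $2\times2$ covariance matrix. At $x'$ we have $\operatorname{tr}\Sigma=p_z$ and $4\det\Sigma=p_z^2-|q_z|^2$.

Since $\psi=N\zeta+O(|\zeta|^2)$ and $D\psi(v)=N\langle v,z\rangle+O(|\zeta|\|v\|)$,

$$|A|_g^2=\mathbb E\Big(\operatorname{Im}\frac{N\eta}{N\zeta}\Big)^2+O(|\zeta|^{-1}).$$

Apply (2.1) to $u^\sigma$. The first term has bounded integral. In the second, the factor $|u^\sigma|^2$ cuts off the radial integral at $|\zeta|\asymp\sigma$. Therefore

$$I_\sigma=\frac{n-1}\pi\log\frac1\sigma\int\!\!\int_0^{2\pi}\mathbb E\Big(\operatorname{Im}\frac{N\eta}{Ne^{i\theta}}\Big)^2d\theta\,d\mu_z+O(1).$$

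For $b=0$ the inner integral is $\pi p_z$.

The coefficient in (3.3) solves $\mathbb E(N\eta)^2=q_z+2bp_z+b^2\bar q_z=0$. So $N\eta$ is circular, with covariance $\det N\sqrt{\det\Sigma}$ times the identity. Since $\int_0^{2\pi}|Ne^{i\theta}|^{-2}d\theta=2\pi/\det N$, the inner integral is now $2\pi\sqrt{\det\Sigma}$.

Thus $I_\sigma/\log(1/\sigma)$ tends to $\kappa(z)$ in the first case and to $\tilde\kappa(z)$ in the second.

*Step 2: lower bound.* Let $\mathcal L=D^*D$, with the adjoint taken for $g$ and $\mu$. Pointwise,

$$|u-u^\sigma|\le\frac{\sigma^2}{|\psi|^2+\sigma^2},\qquad|\mathcal Lu^\sigma|\le\frac C{|\psi|^2+\sigma^2}.$$

Hence $\|u-u^\sigma\|_2\le C\sigma$ and $\|\mathcal Lu^\sigma\|_2\le C/\sigma$. For any smooth section $\phi$, expanding the square and integrating by parts gives

$$\int|D\phi|_g^2\,d\mu\ge I_\sigma-2\|\phi-u^\sigma\|_2\|\mathcal Lu^\sigma\|_2 .$$

Consequently

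$$\|\phi-u\|_2^2+\sigma^2\!\int|D\phi|_g^2\,d\mu\ \ge\ \sigma^2I_\sigma+\|\phi-u\|_2^2-C\sigma\|\phi-u\|_2-C\sigma^2\ \ge\ \sigma^2(I_\sigma-C').$$

Proposition 3.1 now gives $R_\sigma(u)\ge(1-o(1))\sigma^2I_\sigma$.

*Step 3: upper bound.* The map $\beta$ embeds $(M,g)$ isometrically in $\mathbb R^m$, and we identify $M$ with its image. Let $\mathrm{pr}$ be a Borel nearest point map onto $M$. It is smooth near $M$.

The map $U(x)=\overline{u^\sigma(x)}\,x$ is well defined on $M$ and satisfies

$$\|U\|\le1,\qquad \|U-s_u\|_2\le C\sigma,\qquad |dU|_g\le|Du^\sigma|_g+C .$$

We use the estimator $U(\mathrm{pr}(y))$. The event $\|\nu\|>\sigma^{-1/2}$ contributes $o(\sigma^2)$ to its error.

Fix any other $\nu$ and $t\in[0,1]$. The map $a\mapsto a_t=\mathrm{pr}(a+t\sigma\nu)$ is within $O(\sqrt\sigma)$ of the identity of $M$ in $C^1$. So it is a diffeomorphism that changes $\mu$ by a factor $1+o(1)$. Moreover,

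$$\dot a_t=\sigma\big(P_{a_t}\nu+O(\sqrt\sigma\|\nu\|)\big),$$

where $P_a$ is the orthogonal projection onto $T_aM$.

Integrate the inequality $\|U(a_1)-U(a)\|^2\le\int_0^1\|dU(\dot a_t)\|^2dt$ over $a$. Change variables to $a_t$, and then average over $\nu$ using $\mathbb E\|dU(P_a\nu)\|^2=|dU|_g^2$. This gives

$$\int\mathbb E\|U(\mathrm{pr}(y))-U(x)\|^2d\mu\le(1+o(1))\,\sigma^2\!\int|dU|_g^2\,d\mu+o(\sigma^2).$$

Since $I_\sigma\to\infty$, the triangle inequality yields $R_\sigma(u)\le(1+o(1))\sigma^2I_\sigma$. ∎

### E. Proof of Theorem 3.5

By Theorem 3.4, an asymptotically optimal $z$ minimizes $\kappa$ and satisfies

$$q_z=0\quad\text{on }S\cap z^\perp. \tag{4.6}$$

*Part 1.* If $g$ is a constant multiple of $g_0$, rescale so that $g=g_0$. Then $\kappa\equiv2(n-1)$, which matches the lower bound in (3.2).

Conversely, suppose every $z$ is asymptotically optimal. By (4.6) each $G_x$ is circular, so $g_x(iv,iv)=g_x(v,v)$. Now

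$$g_x(v,v)=2\sum_k|\langle v,f_k\rangle|^2|\langle x,f_k\rangle|^2+2\operatorname{Re}\sum_k\langle v,f_k\rangle^2\langle f_k,x\rangle^2 .$$

Hence the last sum vanishes whenever $\langle v,x\rangle=0$. It is a polynomial in $(v,\bar x)$, and $\langle v,x\rangle$ is irreducible. So the sum equals $\langle v,x\rangle\langle Kv,x\rangle$ for some matrix $K$. Taking $v=x$ gives

$$\sum_k|\langle x,f_k\rangle|^4=\|x\|^2\langle Kx,x\rangle,$$

so $K$ is Hermitian. Replace $x$ by $x+\tau v$, with $x\in S$ and $v\in T_x$, and compare the coefficients of $\tau\bar\tau$. We find

$$g_x(v,v)=\tfrac12\big(\langle Kx,x\rangle\|v\|^2+\langle Kv,v\rangle\big).$$

For $n=2$ this equals $\frac12(\operatorname{tr}K)\|v\|^2$, as required.

For $n\ge3$, use an orthonormal eigenbasis $Ke_j=k_je_j$. On $e_j^\perp$ we have $p_{e_j}(x)=4/(k_j+\langle Kx,x\rangle)$. Suppose $k_1>k_2$. Swapping the first two coordinates maps $e_1^\perp$ to $e_2^\perp$. It lowers the denominator by $(k_1-k_2)(1-|x_2|^2)$, which is positive almost everywhere. So $\kappa(e_1)<\kappa(e_2)$, a contradiction. Thus $K$ is scalar and $\mathcal F$ is a 2-design.

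*Part 2, $n\ge3$.* We show that (4.6) imposes at least $2n-1$ independent real conditions on the frame. This is one more than the dimension of the space $M$ of references.

Fix $\mathcal F$ and $z$, and let $S'=S\cap z^\perp$. For Hermitian $H$, define

$$a_H(x)=\mathbb E\big[2\operatorname{Re}\langle Hx,G_x\rangle\cdot\langle G_x,z\rangle\big].$$

This is a real-analytic function on the connected manifold $S'$. Put $F_k=f_kf_k^*$. The covariance of $G_x$ is $g_x^{-1}$, and its variation is $-g_x^{-1}\dot g_xg_x^{-1}$. Hence moving $f_k$ in the direction $h$ changes $q_z$ at the rate

$$\dot q_z=-2\,a_{F_k}a_H,\qquad H=f_kh^*+hf_k^* . \tag{4.7}$$

We claim that $a_H\equiv0$ forces $Hz\in\mathbb Cz$. Let $x\in S'$ be an eigenvector of the compression of $H$ to $z^\perp$, so that $Hx=\lambda x+cz$. Then $a_H(x)=cp_z+\bar cq_z$. Since $|q_z|<p_z$, this vanishes only if $c=0$. Such eigenvectors span $z^\perp$, and the claim follows.

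Some $f_k$ lies outside $\mathbb Cz\cup z^\perp$. Otherwise $x'+z$ and $x'-z$ would have the same measurements for $x'\in S'$. For this $k$, the claim gives $a_{F_k}\not\equiv0$. For nonzero $h\in z^\perp$ we have $Hz=\langle z,f_k\rangle h\notin\mathbb Cz$, so $a_H\not\equiv0$ too. By analyticity, the variations (4.7) with $h\in z^\perp$ form a real vector space of dimension $2n-2$.

Since $n\ge3$, there is a point $x_0\in S'\cap f_k^\perp$, and all of these variations vanish there. On the other hand, the forms $2\operatorname{Re}\langle F_jx_0,\cdot\rangle$ span the dual of $T_{x_0}$. So $a_{F_j}(x_0)\ne0$ for some $j$. Rescaling $f_j$ gives the variation $-4a_{F_j}^2$, which does not vanish at $x_0$.

Thus $2n-1$ of the numbers $\operatorname{Re}q_z(x)$ and $\operatorname{Im}q_z(x)$, with $x\in S'$, have independent differentials as functions of $\mathcal F$. For nearby references, transport these test points by a smoothly varying unitary. The implicit function theorem shows that the pairs $(\mathcal F,[z])$ satisfying (4.6) lie locally in a submanifold of codimension $2n-1$.

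Since $\dim M=2n-2$, the projection of these pairs to the space of frames has measure zero. For every other phase retrievable frame, $\tilde\kappa(z)<\kappa(z)$ for all $z$.

*Part 2, $n=2$.* The map $v\mapsto vx^*+xv^*$ identifies $(T_x,g_0)$ with a plane in the three-dimensional space of traceless Hermitian matrices, with squared norm $\frac12\operatorname{tr}H^2$. Every plane occurs. The metric $g_x$ is the restriction of the form $Q(H)=\sum_k\langle Hf_k,f_k\rangle^2$. Let $Q_1\ge Q_2\ge Q_3>0$ be its eigenvalues.

For $x\perp z$ we have $\kappa(z)=\operatorname{tr}g_x^{-1}$ and $\tilde\kappa(z)=2(\det g_x)^{-1/2}$. By interlacing,

$$\min\kappa=\frac1{Q_1}+\frac1{Q_2},\qquad\min\tilde\kappa=\frac2{\sqrt{Q_1Q_2}} .$$

The second is smaller unless $Q_1=Q_2$. The discriminant of $Q$ is a polynomial in the frame, and it is not identically zero. To see this, note that $m\ge3$. Take three vectors for which the traceless parts of $f_kf_k^*$ are orthogonal with different norms, and let the other vectors be zero. Hence $Q_1>Q_2$ almost everywhere.

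*Part 3.* Add the vector $\sqrt T\,e_1$ to a normalized design. Then

$$g_x=g_0+\alpha\,w\otimes w,\qquad \alpha=4T^2|x_1|^2(1-|x_1|^2).$$

Here $w$ is a unit vector which, when $\alpha>0$, is a complex multiple of the projection of $e_1$ onto $T_x$. For $x\perp z$, the covariance of $\langle G_x,z\rangle$ has eigenvalues

$$1\qquad\text{and}\qquad1-\frac\alpha{1+\alpha}|\langle w,z\rangle|^2 .$$

So $\kappa\ge n-1$ everywhere. Also, $|\langle w,z\rangle|=|z_1|/\sqrt{1-|x_1|^2}\ge|z_1|$ when $\alpha>0$.

Fix $z$ with $0<|z_1|<1$ and let $T\to\infty$. Then $\alpha\to\infty$ almost everywhere for $\mu_z$, so

$$\limsup_{T\to\infty}\tilde\kappa(z)\le2(n-1)\sqrt{1-|z_1|^2}.$$

The right side is arbitrarily small when $|z_1|$ is close to $1$. ∎

## V. Conclusion

We compared the reference signal with the other rules that fix the global phase in advance. For 2-designs it exactly minimizes the convex Cramér-Rao risks among regular conventions. Its mean squared error is within $O(B)$ of the best possible in every dimension, so the logarithmic gap to the oracle cannot be removed. For almost every phase retrievable frame, whitening the reference correlation gives a strictly smaller leading error at low noise.

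All results concern uniformly distributed unit-norm signals and additive Gaussian noise. We have not shown that $u_z$ exactly minimizes $R_\sigma$ for a design at a fixed noise level, or that the whitened convention is the best one for a general frame.

## References

[1] R. Balan, D. Bekkerman, *The Cramer-Rao Lower Bound in the Phase Retrieval Problem*, SampTA 2019.

[2] R. Balan, *Reconstruction of Signals from Magnitudes of Redundant Representations: The Complex Case*, Found. Comput. Math. **16** (2016), 677–721.

[3] A. S. Bandeira, J. Cahill, D. G. Mixon, A. A. Nelson, *Saving phase: Injectivity and stability for phase retrieval*, Appl. Comput. Harmon. Anal. **37** (2014), 106–125.

[4] C. Qian, N. D. Sidiropoulos, K. Huang, L. Huang, H. C. So, *Phase retrieval using feasible point pursuit: Algorithms and Cramér-Rao bound*, IEEE Trans. Signal Process. **64** (2016), 5282–5296.

[5] A. J. Scott, *Tight informationally complete quantum measurements*, J. Phys. A **39** (2006).

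[6] K. Kanatani, D. D. Morris, *Gauges and gauge transformations for uncertainty description of geometric structure with indeterminacy*, IEEE Trans. Inform. Theory **47** (2001).

[7] Z. Yang, B. Xiao, H. Zhu, *Sharp Uniform Fisher Information Bounds from Projective Designs*, arXiv:2611.17288.

[8] N. Dym, H. Lawrence, J. W. Siegel, *Equivariant Frames and the Impossibility of Continuous Canonicalization*, ICML 2024, arXiv:2402.16077.

[9] D. Monaco, G. Panati, A. Pisante, S. Teufel, *Optimal decay of Wannier functions in Chern and quantum Hall insulators*, Comm. Math. Phys. **359** (2018).

[10] G. Canevari, F. L. Dipasquale, G. Orlandi, *The Yang-Mills-Higgs functional on complex line bundles: Γ-convergence and the London equation*, arXiv:2206.03327.

[11] Z. Ben-Haim, Y. C. Eldar, *A lower bound on the Bayesian MSE based on the optimal bias function*, IEEE Trans. Inform. Theory **55** (2009).

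[12] R. L. Jerrard, *Lower bounds for generalized Ginzburg-Landau functionals*, SIAM J. Math. Anal. **30** (1999).

[13] E. Sandier, *Lower bounds for the energy of unit vector fields and applications*, J. Funct. Anal. **152** (1998).

[14] J.-M. Coron, R. Gulliver, *Minimizing p-harmonic maps into spheres*, J. Reine Angew. Math. **401** (1989).

[15] P. J. Schreier, L. L. Scharf, *Statistical Signal Processing of Complex-Valued Data*, Cambridge University Press, 2010.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
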